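\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\pf{\noindent{\bf Proof.  }}
\def\qed{\hfill$\square$\medskip}
\def\ep{\varepsilon}
\def\sgn{\operatorname{sgn}}
\def\ii{\mathrm{i}}
\begin{document}
\title{\bf The $\log\log$ threshold in the perturbation analysis of Moore--Penrose inverses of closed operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Moore--Penrose inverse of a closed operator $T$ with closed range is Lipschitz under stable perturbations that are small in the graph norm. We determine how far this estimate can be strengthened by a spectral weight $w$, where $w(\lambda)/\lambda$ is nonincreasing and suitably smooth. On complex Hilbert spaces, $w(|T|)T^\dag$ is Lipschitz at every such $T$ if and only if $w(\lambda)=O(\lambda/\log\log\lambda)$. Whenever the Lipschitz estimate fails, we find the exact asymptotics of the worst error and attain them with finite rank perturbations. For a fixed right-hand side of $Tx=b$, the estimate holds if and only if every orthogonal series with certain coefficients, determined by $T$, $w$ and $b$, converges almost everywhere.
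\end{abstract}

\section{Introduction}

Following Chen and Xue \cite{CX}, a perturbation $\bar T=T+\delta T$ of an operator with closed range is said to be stable when $R(\bar T)$ meets $R(T)^\perp$ only in zero. Du and Xue \cite{DX} studied such perturbations of a closed operator $T$ by giving its domain the Hilbert norm $\|x\|_T=(\|x\|^2+\|Tx\|^2)^{1/2}$. Write $D_T$ for this space and $\|\delta T\|_T$ for the norm of $\delta T$ on it. For closed stable perturbations with $I+\delta TT^\dag$ invertible, their version of Wedin's bound \cite{W} is
\begin{equation}\label{old}
\|\bar T^\dag-T^\dag\|\le\frac{1+\sqrt5}{2}\,(1+\|T^\dag\|^2)^{1/2}\,\|\bar T^\dag\|\,\|\delta T\|_T .
\end{equation}

The operator $T^\dag$ gains a full power of $|T|$, and (\ref{old}) does not record this gain. To measure it, put $T_w^\dag=w(|T|)T^\dag$ and consider the estimate
\begin{equation}\label{new}
\|\bar T_w^\dag-T_w^\dag\|\le C\|\delta T\|_T
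\end{equation}
for small stable perturbations. The case $w=1$ follows from (\ref{old}). The weight $w(\lambda)=(1+\lambda^2)^{1/2}$ compares the two inverses, each in its own graph space, because $(I+T^*T)^{1/2}$ is the canonical unitary from $D_T$ onto the underlying space. For $w(\lambda)=\lambda$, the operator $T_w^\dag$ is the adjoint of the polar factor of $T$.

Several neighbouring results are known. Duong and Philipp \cite{DP} bound the change of the polar factor by the operator norm of the perturbation. Li \cite{Li} treats multiplicative perturbations of matrices in the Frobenius norm. For self-adjoint operators and self-adjoint perturbations, Lesch \cite[Proposition 2.2]{Le} proves that $T(I+T^2)^{-1/2}$ is continuous in the graph norm, and Aleksandrov and Peller \cite{AP2} characterize the functions that are Lipschitz in this sense. The graph norm of a general $\delta T$ gives no control of its adjoint, so these theorems do not apply here.

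The closest results concern square roots. McIntosh \cite{Mc} showed that the square root of a positive form need not depend differentiably on the form. In substance, this says that (\ref{new}) fails for $w(\lambda)=\lambda$ and some $T$. For matrices, Mathias \cite{M2} found a first order relative bound for the square root with a sharp logarithmic dependence on the dimension.

This leaves three questions. Which weights are allowed in (\ref{new})? How large is the error, at a given $T$, for the other weights? What happens for a single equation $Tx=b$?

Let $T\ne0$ be a closed operator with closed range between complex Hilbert spaces. We answer these questions for the weights of Definition \ref{weight}, for which $w(\lambda)/\lambda$ is nonincreasing and satisfies two derivative bounds. Let $[\lambda_n,2\lambda_n)$, $n=1,2,\dots$, be the dyadic intervals that carry spectral measure of $|T|$. Theorem \ref{main} shows that the worst error for $\|\delta T\|_T\le\ep$ is
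$$\Phi(\ep)=\sup_n\ \frac{2w(\lambda_n)}{\lambda_n}\,\sin\Big(\min\Big\{\frac{\ep\log n}{\pi},\frac\pi2\Big\}\Big)$$
up to $O(\ep+\sqrt{\ep\Phi(\ep)})$. Hence (\ref{new}) holds at all $T$ exactly when $w(\lambda)=O(\lambda/\log\log\lambda)$. For the graph weight, the worst error tends to $2$ as $\ep\to0$ at \emph{every} unbounded $T$. Theorem \ref{vector} identifies the third question with the convergence problem for orthogonal series. We also record the best constant in (\ref{old}) for small perturbations.

\section{Preliminaries}

Throughout, $H$ and $K$ are complex Hilbert spaces, and $T\neq0$ is a densely defined closed operator from $H$ to $K$ with closed range $K_1=R(T)$. Put $t=\|T^\dag\|$ and $r=(1+t^2)^{1/2}$. For $0<\ep<1/r$, let
$$\mathcal S_\ep(T)=\{\bar T=T+\delta T:\ \delta T\in B(D_T,K),\ \|\delta T\|_T\le\ep,\ R(\bar T)\cap K_1^\perp=\{0\}\}.$$
Write the polar decomposition as $T=AU$. Here $U\colon H\to K_1$ is a coisometry with $\ker U=\ker T$, and $A$ is the restriction of $|T^*|$ to $K_1$. The operator $S=A^{-1}$ is bounded and injective, and $\|S\|=t$.

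\begin{definition}\label{weight}
A function $w\colon[0,\infty)\to[0,\infty)$ is an admissible weight if $f(\lambda)=w(\lambda)/\lambda$ is nonincreasing and $C^2$ on $(0,\infty)$, and $\lambda f'(\lambda)$ and $\lambda^2f''(\lambda)$ are bounded on $[1,\infty)$.
\end{definition}

Fix an admissible $w$ and extend $f(A)$ by zero on $K_1^\perp$. Then
$$T_w^\dag=w(|T|)T^\dag=U^*f(A)\in B(K,H).$$
The letters $C$ and $\ep_0$ denote positive constants that depend only on $t$ and $w$. They may change from line to line.

Among the intervals $[2^k/t,2^{k+1}/t)$, $k\ge0$, keep those on which the spectral measure of $A$ is nonzero. List them in increasing order as $[\lambda_j,2\lambda_j)$, $j=1,2,\dots$, and let $N\le\infty$ be their number. Thus
$$\lambda_1=1/t,\qquad \lambda_{j+1}\ge2\lambda_j,$$
and $N=\infty$ exactly when $T$ is unbounded. Let $E_j\in B(K)$ be the spectral projection of $A$ for the $j$-th interval, with $E_j=0$ for $j>N$. Let $E_0$ be the orthogonal projection onto $K_1^\perp$, and put $M_j=\sum_{i\ge j}E_i$.

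We use the function
$$\psi(x)=2\sin\big(\tfrac12\min\{x,\pi\}\big),\qquad x\ge0 .$$
It is concave, nondecreasing and $1$-Lipschitz, and $\psi(x)\ge2x/\pi$ on $[0,\pi]$. The endpoints of a curve of length $\ell$ on the unit sphere of a Hilbert space are at distance at most $\psi(\ell)$.

We also use the operator monotonicity of the square root and the logarithm, and the following two known facts. The first is a special case of Peller's theorem that functions of Besov class $B^1_{\infty,1}$ are operator Lipschitz.

\begin{lemma}\label{OL}{\rm\cite{AP1}}
Let $g\in C^2(\mathbb R)$ with $g,g',g''$ bounded. There is $c_g$ such that $\|g(B_1)-g(B_2)\|\le c_g\|B_1-B_2\|$ for all bounded self-adjoint $B_1,B_2$.
\end{lemma}

\begin{lemma}\label{sign}{\rm(cf. \cite{M1})}
Let $P_1,\dots,P_n$ be orthogonal projections with sum $I$. For every bounded $Y$,
$$\Big\|\sum_{i,j}\sgn(j-i)P_iYP_j\Big\|\le\Big(\frac2\pi\log n+\frac4\pi\Big)\|Y\|.$$
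\end{lemma}
\pf Let $\theta_l=(2l-1)\pi/n$, $1\le l\le n$. For $d\geq1$,
$$\cot(\theta/2)\sin d\theta=1+2\sum_{p=1}^{d-1}\cos p\theta+\cos d\theta.$$
Averaging over the $\theta_l$ and using the symmetry $\theta\mapsto2\pi-\theta$ gives
$$\sgn d=\frac1{\ii n}\sum_l\cot(\theta_l/2)e^{\ii d\theta_l},\qquad |d|<n .$$
So the operator equals $(\ii n)^{-1}\sum_l\cot(\theta_l/2)V_l^*YV_l$, where $V_l=\sum_je^{\ii j\theta_l}P_j$ is unitary. Finally,
$$\frac1n\sum_l|\cot(\theta_l/2)|\le\frac4\pi\sum_{l\le n/2}\frac1{2l-1}\le\frac2\pi\log n+\frac4\pi .$$
\qed

\section{Perturbation analysis of $w(|T|)T^\dag$}

In this section we estimate
$$\Omega(\ep)=\sup_{\bar T\in\mathcal S_\ep(T)}\|\bar T_w^\dag-T_w^\dag\|.$$
We first put a stable perturbation in multiplicative form. We then show that, up to $O(\ep)$, its effect on $T_w^\dag$ is that of a Gram--Schmidt process along the subspaces $R(M_j)$.

\begin{lemma}\label{red}
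Let $\ep\le\ep_0$ and $\bar T\in\mathcal S_\ep(T)$. Then $\bar T=XA\bar U$, where $X\in B(K)$, $\bar U\colon H\to K_1$ is a coisometry, and
$$\|\bar U-U\|\le C\ep,\quad\|X-I\|\le C\ep,\quad\|(X-I)M_j\|\le\ep(1+\lambda_j^{-1})+C\ep^2$$
for $1\le j\le N$. In particular, $\bar T$ is closed and has closed range.
\end{lemma}
\pf Put $F=\delta TT^\dag$. Then $FE_0=0$ and $\|FM_j\|\le\ep(1+\lambda_j^{-2})^{1/2}$, so $\|F\|\le r\ep\le1/2$. The operator $B=(I+F)^{-1}\delta TP_{\ker T}$ has norm at most $2\ep$, and $\bar T=(I+F)(T+B)$. For $x\in\ker T$,
$$\bar T(x-T^\dag Bx)=(I+F)E_0Bx=E_0Bx .$$
This vector is zero by stability. Hence $B$ maps into $K_1$, and
\begin{equation}\label{fact}
\bar T=(I+F)A(U+SB).
\end{equation}

Since $UB^*=0$, we have $(U+SB)(U+SB)^*=G^2$, where $G=(I+SBB^*S)^{1/2}$ on $K_1$. So $\bar U=G^{-1}(U+SB)$ is a coisometry within $C\ep$ of $U$. From $G=I+SBB^*S(G+I)^{-1}$ we get, with equality of domains,
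$$AG=(I+F_1)A,\qquad F_1=BB^*S(G+I)^{-1}S,\qquad\|F_1\|\le C\ep^2 .$$
Extend $F_1$ by zero on $K_1^\perp$ and take $X=(I+F)(I+F_1)$.\qed

\begin{definition}
Let $X,Q\in B(K)$ with $Q$ unitary. The pair $(X,Q)$ is $\eta$-adapted if, for all $j\ge0$,
$$\|X-I\|\le\eta,\qquad QR(M_j)=XR(M_j),\qquad\|(Q-I)E_j\|\le\eta .$$
\end{definition}

For such a pair, $QM_jQ^*$ is the orthogonal projection onto $XR(M_j)$. If $\eta\le1/2$, both one-sided gaps between $XR(M_j)$ and $R(M_j)$ are at most $\eta/(1-\eta)$. Therefore
\begin{equation}\label{comm}
\|QM_j-M_jQ\|\le2\eta .
\end{equation}
As we shall see, $\|Q-I\|$ need not be small.

It is known that the singular value decomposition of a strongly graded matrix is governed by its QR decomposition \cite{St}. The next lemma is a form of this principle whose error is proportional to the perturbation and independent of $N$.

\begin{lemma}\label{comp}
Let $(X,Q)$ be $\eta$-adapted with $\eta\le1/20$. Let $\bar T=XA\bar U$, where $\bar U\colon H\to K_1$ is a coisometry with $\|\bar U-U\|\le\eta$. Then
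$$\Big|\,\|(\bar T_w^\dag-T_w^\dag)b\|-\|(Q-I)f(A)b\|\,\Big|\le C\eta\|b\|,\qquad b\in K .$$
\end{lemma}
\pf The operator $L=Q^*X|_{K_1}$ is invertible on $K_1$. Write the polar decomposition of $\bar S=(LA)^{-1}=SL^{-1}$ as
$$\bar S=S_1V=VS_2,$$
with $V$ unitary and $S_1,S_2$ positive and injective. Since $\bar T=QLA\bar U$ and $|LA|=S_1^{-1}$,
\begin{equation}\label{expr}
\bar T_w^\dag=\bar U^*f(S_1^{-1})VM_1Q^* .
\end{equation}
Also $S_1^2=S(L^*L)^{-1}S$, so
\begin{equation}\label{order}
(1+\eta)^{-2}S^2\le S_1^2\le(1-\eta)^{-2}S^2 .
\end{equation}

$(1).$ We show that $\|f(S_1^{-1})-f(A)\|\le C\eta$ on $K_1$. For $0<\sigma\le1$, (\ref{order}) remains true after $\sigma I$ is added to $S^2$ and to $S_1^2$. Hence
$$\|\log(S_1^2+\sigma I)-\log(S^2+\sigma I)\|\le3\eta .$$
The function $g(x)=f(e^{-x/2})$ on $(-\infty,\log(4t^2+1)]$ extends to a function as in Lemma \ref{OL}. Apply that lemma and let $\sigma\to0$. The operators converge strongly, because $S$ and $S_1$ are injective. This proves the claim.

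$(2).$ We show that $\|V-I\|\le30\eta$. We have $E_iLE_j=0$ for $1\le i<j$, and $\|(L-I)E_j\|=\|(X-Q)E_j\|\le2\eta$. For $\theta\in\{\frac12,1\}$ put
$$\Delta_\theta=\sum_{d\ge0}\ \sum_{j\ge1}E_{j+d}S^\theta(L-I)A^\theta E_j .$$
The terms of the inner sum have mutually orthogonal initial spaces and mutually orthogonal ranges. Each has norm at most $2\eta\,2^{\theta(1-d)}$, since $\lambda_{j+d}\ge2^d\lambda_j$. Summing over $d$ gives $\|\Delta_\theta\|\le10\eta\le1/2$.

The identity $S^\theta L=(I+\Delta_\theta)S^\theta$ holds on each $R(E_j)$, $j\geq1$, and hence on $K_1$. Thus
$$S^\theta L^{-1}=(I+\Delta_\theta)^{-1}S^\theta .$$
For $\theta=1$ this gives $S^2\le4S_2^2$. Together with (\ref{order}), it follows that $S\le2S_i$ for $i=1,2$. For $\theta=\frac12$ it gives
$$\bar S-S=S^{1/2}\Delta S^{1/2},\qquad\|\Delta\|\le20\eta .$$

Since $V\bar S^*=S_1$, we have the Sylvester equation
$$S_1(V-I)+(V-I)S=(\bar S-S)-V(\bar S-S)^* .$$
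Integrate the derivative of $e^{-\tau S_1}(V-I)e^{-\tau S}$ over $\tau\geq0$. This operator tends strongly to zero, and $V^*e^{-\tau S_1}=e^{-\tau S_2}V^*$. With $x_\tau=S^{1/2}e^{-\tau S}x$ we obtain
$$((V-I)x,y)=\int_0^\infty\Big[(\Delta x_\tau,S^{1/2}e^{-\tau S_1}y)-(\Delta^*x_\tau,S^{1/2}e^{-\tau S_2}V^*y)\Big]d\tau .$$
By the spectral theorem and $S\le2S_i$,
$$\int_0^\infty\|x_\tau\|^2d\tau=\tfrac12\|x\|^2,\qquad\int_0^\infty\|S^{1/2}e^{-\tau S_i}y\|^2d\tau\le\|y\|^2 .$$
The Cauchy--Schwarz inequality gives $\|V-I\|\le\sqrt2\|\Delta\|\le30\eta$.

$(3).$ We show that $\|Qf(A)-f(A)Q\|\le C\eta$. We have $f(A)=\int_0^{f(\lambda_1)}\Pi_s\,ds$ weakly, where $\Pi_s$ is the spectral projection of $A$ for $\{f>s\}$. As $f$ is nonincreasing, either $\Pi_s=M_1$, or $\Pi_s=M_1-M_j+\Pi$ for some $j$ and some projection $\Pi\le E_j$. Now
$$\|\Pi(Q-I)\|=\|(Q^*-I)\Pi\|=\|(Q-I)\Pi\|\le\eta .$$
With (\ref{comm}), this gives $\|Q\Pi_s-\Pi_sQ\|\le6\eta$, and we integrate in $s$.

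By (\ref{expr}), (1) and (2), the operator $\bar T_w^\dag-T_w^\dag$ is within $C\eta$ of $U^*f(A)(Q^*-I)$. Here $U^*$ is an isometry on $K_1$. By (3), $f(A)(Q^*-I)$ is within $C\eta$ of $(Q^*-I)f(A)=-Q^*(Q-I)f(A)$. The lemma follows.\qed

For the upper bound we construct $Q$ by Kato's parallel transport of projections \cite[II.4.2]{K}.

\begin{lemma}\label{trans}
Let $\|X-I\|\le\eta\le1/2$. There is a unitary $Q$ such that $(X,Q)$ is $4\eta$-adapted and, for all $p\ge0$ and $n\ge1$,
$$\|(Q-I)(M_p-M_{p+n})\|\le\psi\Big(\frac2\pi\|(X-I)M_p\|\log n\Big)+12\eta .$$
\end{lemma}
\pf For $0\le\tau\le1$ put $X_\tau=I+\tau(X-I)$. The orthogonal projection onto $X_\tau R(M_j)$ is
$$M_j(\tau)=X_\tau M_j(M_jX_\tau^*X_\tau M_j+I-M_j)^{-1}M_jX_\tau^*,$$
which is smooth in $\tau$. The projections $E_j(\tau)=M_j(\tau)-M_{j+1}(\tau)$, $j\ge0$, have sum $I$, because $X_\tau$ is invertible. Let $Q_j(\tau)$ solve
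$$Q_j'(\tau)=E_j'(\tau)Q_j(\tau),\qquad Q_j(0)=E_j .$$

Fix $p$ and $n$. Put $\delta=\|(X-I)M_p\|$ and $Y=(X-I)M_pX_\tau^{-1}$, so that $\|Y\|\le\delta/(1-\eta)\le2\eta$. For $j\ge p$, differentiating $(I-M_j(\tau))X_\tau M_j=0$ gives $M_j'(\tau)M_j(\tau)=(I-M_j(\tau))YM_j(\tau)$. Adding the adjoint,
\begin{equation}\label{der}
M_j'(\tau)=(I-M_j(\tau))YM_j(\tau)+M_j(\tau)Y^*(I-M_j(\tau)).
\end{equation}
Denote by $P_0,\dots,P_{n+1}$ the projections
$$I-M_p(\tau),\ E_p(\tau),\ \dots,\ E_{p+n-1}(\tau),\ M_{p+n}(\tau),$$
and define the skew-adjoint operator
\begin{equation}\label{Z}
Z(\tau)=\sum_{i<l}(P_iYP_l-P_lY^*P_i).
\end{equation}
Let $W(\tau)$ be the unitary solution of $W'=ZW$, $W(0)=I$.

By (\ref{der}), $M_j'(\tau)=ZM_j(\tau)-M_j(\tau)Z$ for $p\le j\le p+n$. So $W^*M_j(\tau)W$ is constant, and $WE_j=E_j(\tau)W$ for $p\le j<p+n$. For these $j$ we also have $E_j(\tau)ZE_j(\tau)=0$, whence $E_j'(\tau)E_j(\tau)=ZE_j(\tau)$. Thus $WE_j$ solves the equation that defines $Q_j$, and
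$$Q_j(\tau)=W(\tau)E_j\qquad(p\le j<p+n).$$

As $p$ and $n$ are arbitrary, every $Q_j(1)$ is a partial isometry from $R(E_j)$ onto $R(E_j(1))$. The strong sum $Q=\sum_jQ_j(1)$ is therefore unitary, and $QR(M_j)=XR(M_j)$. Since $\|ZP_l\|\le2\|Y\|\le4\eta$, integration gives $\|(Q-I)E_j\|\le4\eta$.

Finally, write $Y=Y_1+Y_2$ with $Y_1$ self-adjoint and $Y_2$ skew-adjoint. Then
$$Z=\sum_{i,l}\sgn(l-i)P_iY_1P_l+Y_2-\sum_iP_iY_2P_i .$$
Lemma \ref{sign}, applied to $n+2$ projections, gives
$$\|Z\|\le\ell:=\Big(\frac2\pi\log n+4\Big)\frac{\delta}{1-\eta}.$$
For a unit vector $x$, the curve $W(\tau)x$ lies on the unit sphere and has length at most $\ell$. Hence
$$\|W(1)-I\|\le\psi(\ell)\le\frac{\psi(\frac2\pi\delta\log n)+4\eta}{1-\eta}\le\psi\Big(\frac2\pi\delta\log n\Big)+12\eta .$$
Since $Q=W(1)$ on $R(M_p-M_{p+n})$, the proof is complete.\qed

All the lower bounds in Theorems \ref{main} and \ref{vector} come from the following family.

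\begin{lemma}\label{ex}
Let $u_j\in R(E_j)$, $1\le j\le m$, be unit vectors, and let $(y_{ij})$ be a Hermitian $m\times m$ contraction. Let $Y$ and $Z$ have the matrices $(y_{ij})$ and $(\sgn(i-j)y_{ij})$ with respect to $u_1,\dots,u_m$, and vanish on the orthogonal complement of these vectors. For $\ep<1/r$ and $0\le\tau\le\log(1+\ep)$ put
$$Q=e^{-\tau Z},\qquad X=e^{-\tau Z}e^{\tau(Y+Z)} .$$
Then $(X,Q)$ is $\ep$-adapted. The operator $\bar T=XT$ belongs to $\mathcal S_\ep(T)$ and has the same kernel and range as $T$, and $\bar T-T$ has finite rank.
\end{lemma}
\pf The operator $Z$ is skew-adjoint, so $Q$ is unitary. The matrix of $Y+Z$ is lower triangular, so $e^{\tau(Y+Z)}$ maps each $R(M_j)$ onto itself. Hence $XR(M_j)=QR(M_j)$. From $dX/d\tau=(QYQ^*)X$ we get $\|X-I\|\le e^\tau-1\le\ep$. For $1\le j\le m$,
$$\|(Q-I)E_j\|\le\tau\|Zu_j\|\le\tau\|Yu_j\|\le\ep,$$
and $(Q-I)E_j=0$ for the other $j$. The remaining claims hold because $X$ is invertible, $XK_1=K_1$, and $X-I$ has finite rank.\qed

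\begin{theorem}\label{main}
Let $T\ne0$ be closed and densely defined with closed range, and let $w$ be admissible. Put
$$\Phi(\ep)=\sup_{1\le n\le N}f(\lambda_n)\,\psi\Big(\frac{2\ep}\pi\log n\Big),$$
the supremum being over integers $n$. There are $C,\ep_0>0$, depending only on $\|T^\dag\|$ and $w$, such that
$$\Phi(\ep)-C\ep\ \le\ \Omega(\ep)\ \le\ \Phi(\ep)+C\big(\ep+\sqrt{\ep\,\Phi(\ep)}\,\big),\qquad0<\ep\le\ep_0 .$$
The lower bound already holds for finite rank perturbations that preserve $\ker T$ and $R(T)$.
\end{theorem}
\pf $(1).$ \emph{The lower bound.} The terms with $n\le2$ are at most $C\ep$, so fix $3\le n\le N$ with $f(\lambda_n)>0$. In Lemma \ref{ex} take $m=n-1$ and
$$y_{jj}=0,\qquad y_{jl}=\frac{\ii}{\pi(j-l)}\quad(j\ne l).$$
This Hermitian matrix is a contraction by Hilbert's inequality. The matrix of $-\ii Z$ has the off-diagonal entries $1/(\pi|j-l|)$. Testing it on a constant vector shows that its largest eigenvalue satisfies
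$$\zeta\ge\frac2{\pi m}\sum_{d=1}^{m-1}\frac{m-d}d=\frac2\pi\Big(\sum_{d=1}^m\frac1d-1\Big)\ge\frac2\pi(\log n-1)>0 .$$
Let $y$ be a unit eigenvector for $\zeta$, and take $\tau=\min\{\log(1+\ep),\pi/\zeta\}$. Then
$$\|(Q-I)y\|=\psi(\zeta\log(1+\ep))\ge(1-\ep)\psi(\zeta\ep)\ge\psi\Big(\frac{2\ep}\pi\log n\Big)-3\ep .$$
The vector $y$ lies in $R(M_1-M_n)$, on which $f(A)\ge f(\lambda_n)$. So $f(\lambda_n)y=f(A)b$ for some $b$ with $\|b\|\le1$. Apply Lemma \ref{comp} with $\bar U=U$ and take the supremum over $n$.

$(2).$ \emph{The upper bound.} Let $\bar T\in\mathcal S_\ep(T)$. Take $X$ and $\bar U$ from Lemma \ref{red}, and $Q$ from Lemma \ref{trans} with $\eta=C\ep$. By Lemma \ref{comp}, it is enough to bound $\|(Q-I)f(A)\|$.

Let $m$ be the least integer with $\frac{2\ep}\pi\log2^m\ge\pi$. Thus $2\le m\le C/\ep$. Put
$$G_k=M_{2^k}-M_{2^{k+1}}\quad(0\le k<m),\qquad G_m=M_{2^m},$$
and discard the indices with $2^k>N$. These projections have sum $M_1$ and commute with $f(A)$. Set $f_k=f(\lambda_{2^k})$ and $\psi_k=\psi(\frac{2\ep}\pi\log2^k)$. Then $\|f(A)G_k\|\le f_k$ and $f_k\psi_k\le\Phi(\ep)$. We claim that
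\begin{equation}\label{block}
\|(Q-I)G_k\|\le\psi_k+C\ep .
\end{equation}
For $k=m$ this holds because $\psi_m=2$. For $k<m$, use Lemma \ref{trans} with $p=n=2^k$. Since $\lambda_p\ge2^k/t$ and $k\ep\le C$, Lemma \ref{red} gives
$$\|(X-I)M_p\|\log n\le\ep\log n+C\ep(k2^{-k}+k\ep)\le\ep\log n+C\ep,$$
and (\ref{block}) follows.

Now decompose
$$(Q-I)f(A)=\sum_kG_k(Q-I)G_kf(A)+\sum_k(I-G_k)QG_kf(A).$$
The first sum is block diagonal. By (\ref{block}), its norm is at most $\Phi(\ep)+C\ep$. In the second sum, $\|(I-G_k)QG_k\|\le C\ep$ by (\ref{comm}). So its value at $b$ has norm at most
$$C\ep\sum_kf_k\|G_kb\|\le C\ep\Big(\sum_kf_k^2\Big)^{1/2}\|b\| .$$
We have $\psi_k\ge\ep k/4$ for $k<m$, and $\psi_m\ge\psi_{m-1}\ge\ep m/8$. Hence $f_k\le8\Phi(\ep)/(\ep k)$ for $k\ge1$, and
$$\sum_kf_k^2\le f_0^2+\int_0^\infty\min\Big\{f_0,\frac{8\Phi(\ep)}{\ep x}\Big\}^2dx=f_0^2+\frac{16f_0\Phi(\ep)}\ep .$$
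Since $f_0=f(1/t)$, this proves the upper bound.\qed

\begin{theorem}\label{cons}
Let $T$ and $w$ be as in Theorem \ref{main}, and let $\ep\to0$.
\begin{enumerate}
\item[$(1)$] $\Omega(\ep)=O(\ep)$ if and only if $\sup_nf(\lambda_n)\log n<\infty$. If this supremum is infinite, then $\Omega(\ep)/\Phi(\ep)\to1$.
\item[$(2)$] $\Omega(\ep)=O(\ep)$ for every $T$ if and only if $w(\lambda)=O(\lambda/\log\log\lambda)$ as $\lambda\to\infty$. The condition is already necessary for $T=d/dx$ on $L^2(\mathbb R/2\pi\mathbb Z)$.
\item[$(3)$] If $T$ is unbounded, then $\Omega(\ep)\to2\lim_{\lambda\to\infty}w(\lambda)/\lambda$.
\item[$(4)$] Suppose that $T$ is unbounded, that $\lambda_{n+1}/\lambda_n$ is bounded, and that $w(\lambda)\sim\lambda(\log\log\lambda)^{-\theta}$ with $0<\theta<1$. Then
$$\Omega(\ep)\sim\Big(\frac2{\pi^\theta}\max_{0<x\le\pi/2}\frac{\sin x}{x^\theta}\Big)\ep^\theta .$$
\end{enumerate}
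\end{theorem}
\pf $(1).$ As $\ep$ decreases to $0$, the quotient $\Phi(\ep)/\ep$ increases to $\frac2\pi\sup_nf(\lambda_n)\log n$. Both claims now follow from Theorem \ref{main}.

$(2).$ Since $\lambda_n\ge2^{n-1}/t$, we have $\log n\le\log\log\lambda_n+O(1)$ for large $n$. This gives sufficiency. For $d/dx$ we have $\lambda_n=2^{n-1}$, and necessity follows from (1) and the monotonicity of $f$.

$(3).$ For every $n$,
$$2\lim_{\lambda\to\infty}f(\lambda)\le\Phi(\ep)\le\max\{f(\lambda_1)\ep\log n,\ 2f(\lambda_n)\}.$$
Let $\ep\to0$ and then $n\to\infty$.

$(4).$ Here $f(\lambda_n)\sim(\log n)^{-\theta}$. With $x_n=\frac\ep\pi\log n$, the $n$-th term of $\Phi(\ep)$ is
$$(1+o(1))\,(\ep/\pi)^\theta x_n^{-\theta}\psi(2x_n)$$
as $n\to\infty$, uniformly in $\ep$. Each fixed term is $O(\ep)$. The points $x_n$ tend to infinity in steps smaller than $\ep$, and $x^{-\theta}\psi(2x)$ attains its maximum in $(0,\pi/2]$. This gives the stated asymptotics for $\Phi$, and (1) transfers them to $\Omega$.\qed

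\begin{rem}\rm
Let $T$ be unbounded. By (3), the worst change of the polar factor over $\mathcal S_\ep(T)$ tends to $2$. The same is true of the bounded transform $T(I+T^*T)^{-1/2}$, in contrast with the self-adjoint case \cite{Le}. Indeed, its adjoint is $T_{w_1}^\dag-T_{w_2}^\dag$, where $w_1(\lambda)=\lambda$ and $w_2(\lambda)=\lambda-\lambda^2(1+\lambda^2)^{-1/2}$, and (2) applies to $w_2$.
\end{rem}

\begin{rem}\rm
The loss occurs because the weight moves with the operator. The identity
$$T(\bar T^\dag-T^\dag)=\bar T\bar T^\dag-TT^\dag-\delta T\bar T^\dag,$$
together with (\ref{comm}) and the case $w=1$, shows that $\bar T^\dag-T^\dag$ is $O(\ep)$ as an operator into the fixed space $D_T$.
\end{rem}

For $w=1$ only the constant in (\ref{old}) is in question. It is settled by adapting Wedin's argument \cite{W}.

\begin{proposition}
Let $\kappa(t)$ be the spectral norm of $\left(\begin{smallmatrix}r&r\\t&0\end{smallmatrix}\right)$, so that $\kappa(t)<\frac{1+\sqrt5}2r$. If $\ep<1/r$ and $\bar T\in\mathcal S_\ep(T)$, then
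$$\|\bar T^\dag-T^\dag\|\le\kappa(t)\|\bar T^\dag\|\,\ep .$$
For no $t>0$ can $\kappa(t)$ be replaced by a smaller number.
\end{proposition}
\pf Let $P,\bar P$ be the orthogonal projections onto the kernels of $T,\bar T$, and $M,\bar M$ those onto the ranges. Formula (\ref{fact}) needs only $\|F\|<1$. It shows that $R(\bar T)$ and $\ker\bar T$ are graphs of bounded operators over $R(T)$ and $\ker T$. The two one-sided gaps between a subspace and such a graph are equal. Hence
\begin{align*}
\|\bar M(I-M)\|&=\|(I-\bar M)M\|\le\|F\|\le r\ep,\\
\|\bar P(I-P)\|&=\|(I-\bar P)P\|=\|\bar T^\dag\delta TP\|\le\|\bar T^\dag\|\ep .
\end{align*}
The three terms of
$$\bar T^\dag-T^\dag=-\bar T^\dag F+\bar T^\dag\bar M(I-M)-\bar P(I-P)T^\dag$$
are the nonzero blocks of an operator from $K_1\oplus K_1^\perp$ to $(\ker\bar T)^\perp\oplus\ker\bar T$. Their norms are at most $r$, $r$ and $t$ times $\|\bar T^\dag\|\ep$. This proves the bound.

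For sharpness, take the matrices of rank two
$$T=\frac1t\begin{pmatrix}1&0&0\\0&1&0\\0&0&0\end{pmatrix},\qquad
\bar T=\frac1t\begin{pmatrix}1&0&t\ep\\-r\ep&1&0\\0&r\ep&tr^2\ep^3\end{pmatrix}.$$
The perturbation is stable, $\|\delta T\|_T=\ep+O(\ep^3)$, and $\|\bar T^\dag\|\to t$. Up to $O(\ep^2)$, the difference $\bar T^\dag-T^\dag$ sends $e_1$, $e_2$, $e_3$ to $\ep t(re_2+te_3)$, $0$, $\ep tre_2$. So its norm is $\kappa(t)t\ep+O(\ep^2)$.\qed

\section{Perturbation analysis for a fixed equation $Tx=b$}

In this section $b\in K$ is fixed. For the minimal least squares solutions $x=T^\dag b$ and $\bar x=\bar T^\dag b$ we study
$$\omega_b(\ep)=\sup_{\bar T\in\mathcal S_\ep(T)}\big\|w(|\bar T|)\bar x-w(|T|)x\big\| .$$
A perturbation $\delta b$ of the right-hand side adds at most $C\|\delta b\|$, because $\|\bar T_w^\dag\|\le C$ by Theorem \ref{main}. So $\omega_b(\ep)=O(\ep)$ is the weighted analogue of \cite[Theorem 4.2]{DX}. It always holds when $T$ is bounded, by Theorem \ref{cons}(1).

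For a sequence $a=(a_j)_{j\ge1}$ of nonnegative numbers, put
$$\mathfrak m(a)=\sup\Big\|\max_{k\le n}\Big|\sum_{j\le k}a_j\phi_j\Big|\Big\|_{L^2(0,1)},$$
where the supremum is over all $n$ and all orthonormal $\phi_1,\dots,\phi_n$ in $L^2(0,1)$. The following theorems of Menshov, Rademacher and Tandori are classical.

\begin{lemma}\label{MRT}{\rm(see \cite{KS,Be})}
\begin{enumerate}
\item[$(1)$] The series $\sum_ja_j\phi_j$ converges almost everywhere for every orthonormal system $(\phi_j)$ if and only if $\mathfrak m(a)<\infty$.
\item[$(2)$] The condition $\sum_ja_j^2\log^2j<\infty$ is sufficient for this. It is also necessary if $(a_j)$ is nonincreasing.
\end{enumerate}
\end{lemma}

The connection between orthogonal series and triangular truncation goes back to Kwapie\'n and Pe\l czy\'nski \cite{KP} and to Bennett \cite{B}. We need it in the following form.

\begin{lemma}\label{tri}
$\mathfrak m(a)^2$ is the supremum of $\sum_{i}|\sum_{j<i}c_{ij}a_j|^2$ over all finite square matrices $(c_{ij})$ of norm at most one.
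\end{lemma}
\pf Given $\phi_1,\dots,\phi_n$, let $s_k=\sum_{j\le k}a_j\phi_j$. Partition $(0,1)$ into sets $\Gamma_k$ on which $|s_k|$ is maximal. Let $v_{k+1}$ be the normalization of $1_{\Gamma_k}s_k$, or zero if this function vanishes, and put $v_1=\phi_{n+1}=0$. Then $c_{ij}=(\phi_j,v_i)$ defines a contraction, and
$$\sum_i\Big|\sum_{j<i}c_{ij}a_j\Big|^2=\sum_k\|1_{\Gamma_k}s_k\|^2=\big\|\max_k|s_k|\big\|^2 .$$

Conversely, complete an $n\times n$ contraction to a $2n\times n$ isometry $(c_{ij})$. Divide $(0,1)$ into $2n$ equal intervals, and let $\phi_j=\sqrt{2n}\,c_{ij}$ on the $i$-th one. These functions are orthonormal. On the $i$-th interval, $2\le i\le n$, we have $\max_k|s_k|\ge|s_{i-1}|$, which gives the reverse inequality.\qed

\begin{theorem}\label{vector}
Let $T$ and $w$ be as in Theorem \ref{main}, with $T$ unbounded. Let $b\in K$ and $a_j=\|E_jf(A)b\|$, $j\geq1$. Then
$$\mathfrak m(a)-C\|b\|\le\liminf_{\ep\to0}\frac{\omega_b(\ep)}\ep\le\sup_{0<\ep\le\ep_0}\frac{\omega_b(\ep)}\ep\le C\big(\mathfrak m(a)+\|b\|\big).$$
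In particular, $\omega_b(\ep)=O(\ep)$ if and only if $\sum_ja_j\phi_j$ converges almost everywhere for every orthonormal system $(\phi_j)$ in $L^2(0,1)$.
\end{theorem}
\pf Put $y=f(A)b$.

$(1).$ \emph{The lower bound.} Choose unit vectors $u_j\in R(E_j)$ with $E_jy=a_ju_j$. Apply Lemma \ref{ex} with any Hermitian contraction and $\tau=\log(1+\ep)$. Since $\|(Q-I)y\|/\ep\to\|Zy\|$, Lemma \ref{comp} gives
$$\liminf_{\ep\to0}\omega_b(\ep)/\ep\ge\|Zy\|-C\|b\| .$$
Let $Y_-$ and $Y_0$ be the strictly lower triangular and the diagonal parts of $Y$. Then $Z=2Y_-+Y_0-Y$, so $\|Zy\|\ge2\|Y_-y\|-2\|y\|$. Every contraction has the form $Y_1+\ii Y_2$ with Hermitian contractions $Y_1,Y_2$. By Lemma \ref{tri}, the supremum of $2\|Y_-y\|$ over all choices is therefore at least $\mathfrak m(a)$.

$(2).$ \emph{The upper bound.} Let $\bar T\in\mathcal S_\ep(T)$, and take $X$ and $Q$ from Lemmas \ref{red} and \ref{trans}. We use the notation of the proof of Lemma \ref{trans}, with $p=1$. Put $y_n=(M_1-M_{n+1})y$ and $z=W(\tau)y_n$. Then $P_0z=P_{n+1}z=0$, and $P_lz=a_lu_l$ for $1\le l\le n$, where now $u_l\in R(P_l)$ and $\|u_l\|\le1$. By (\ref{Z}),
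$$Zz=Yz-\sum_iP_iYP_iz-\sum_{i}P_i(Y+Y^*)\sum_{l<i}P_lz .$$
Let $v_i\in R(P_i)$ be the normalization of the $i$-th term of the last sum, or zero if that term vanishes, and put $u_{n+1}=0$. The matrix $c_{il}=((Y+Y^*)u_l,v_i)$, $1\le i,l\le n+1$, has norm at most $2\|Y\|$. The squared norm of the last sum is $\sum_i|\sum_{l<i}c_{il}a_l|^2$. So Lemma \ref{tri} gives
$$\|Zz\|\le2\|Y\|\big(\|y\|+\mathfrak m(a)\big)\le C\ep\big(\|b\|+\mathfrak m(a)\big).$$
Integrating over $\tau\in[0,1]$ gives the same bound for $\|(Q-I)y_n\|$. Let $n\to\infty$ and apply Lemma \ref{comp}.

The last assertion follows from Lemma \ref{MRT}(1).\qed

\begin{rem}\rm
Paszkiewicz \cite{P} and Bednorz \cite{Be} have characterized the sequences with $\mathfrak m(a)<\infty$. Their criteria therefore describe the right-hand sides with $\omega_b(\ep)=O(\ep)$.

For example, let $T=d/dx$ on the circle and $w(\lambda)=(1+\lambda^2)^{1/2}$. By Lemma \ref{MRT}(2), the estimate holds whenever
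$$\sum_k|\hat b(k)|^2\big(\log\log(|k|+3)\big)^2<\infty .$$
For $b=\sum_{j\geq1}c_je^{\ii2^{j-1}x}\in L^2$ with $c_j\ge0$ nonincreasing, this condition is also necessary. Thus the estimate fails for $c_j=j^{-1/2}/\log(j+1)$.
\end{rem}

\section{Conclusion}

Among admissible weights, the graph norm estimate for the Moore--Penrose inverse survives every weight of order $\lambda/\log\log\lambda$, and in general no larger one. Where it fails, the worst error is given asymptotically by an explicit function of the dyadic spectrum of $T$. For a single least squares problem, its validity is decided by the almost everywhere convergence of orthogonal series. Our extremal perturbations have finite rank, and we make no claim about narrower classes, such as perturbations of the coefficients of a differential operator.

\end{document}
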